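# Dynamic Noise in Private Decentralized Learning: Tight Bounds on What Gaussian Accounting Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic private learning methods such as Dyn-D²P vary the clipping bound and noise level during training, and certify the run with one closed-form Gaussian differential privacy (GDP) formula. This formula is a central limit approximation and is known to be optimistic on numerical examples. We determine what it guarantees in the worst case over all schedules it accepts. Suppose that a node samples its $J$ records at rate $1/J$ and targets $(\epsilon,\delta)$-DP, with $\epsilon$ fixed. We prove that the formula becomes valid as $J\to\infty$, even for adaptive schedules with no lower bound on the noise. However, it is reliable within a factor of two in $\delta$ only from $\ln J=\Theta\big((\delta\ln(1/\delta))^{-2}\big)$ onward. For predefined schedules and the usual privacy targets, its worst-case error is $\Theta(J^{-\theta}(\ln J)^{-3/2})$ for an explicit exponent $\theta\le\delta^{2-o(1)}$, and the geometric schedule of Dyn-D²P attains this rate. For adaptive schedules, the error is asymptotic to $A/(\sqrt{\ln J}\,\ln\ln J)$ for an explicit constant $A$.

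## 1 Introduction

In decentralized learning, $n$ nodes with $J$ records each minimize
$$f(x)=\frac1{nJ}\sum_{i=1}^n\sum_{j=1}^Jf_i(x;j)$$
by exchanging models with their neighbors. To protect its records, a node clips its stochastic gradient at step $k$ to norm $C_k$ and adds Gaussian noise of standard deviation $\sigma_k$. Following Du et al. [2021], Dyn-D²P [Zhu et al., 2025] lets both quantities vary. With $\mu_k=C_k/\sigma_k$ and sampling rate $p=1/J$, it accepts a schedule when
$$p^2\sum_{k=0}^{K-1}\big(e^{\mu_k^2}-1\big)\le\mu_{tot}^2,\tag{1}$$
where $\mu_{tot}$ is the GDP parameter of the target $(\epsilon,\delta)$.

Zhu et al. state (1) as a composition theorem (their Proposition 3). They use it to compare schedules at equal privacy and to analyze arbitrary predefined sequences, and they leave adaptive schedules for future work. Yet (1) comes from a limit theorem in which $\mu_k$ stays bounded, and the rule itself imposes no such bound. With $J=2500$, $\epsilon=1$, $\delta=10^{-4}$ and a few thousand steps, it permits $\mu_k^2>\frac12\ln J$. This leads to the question we study:

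*What is the strongest privacy guarantee that holds for every schedule accepted by (1), and does it survive when the schedule is adaptive?*

Our contributions are as follows.

- **Finite datasets.** For fixed $\epsilon$ and under a mild size condition, the worst true value of $\delta$ lies between $c\mu_{tot}^2/\sqrt{\ln J}$ and $\delta+C\mu_{tot}^2/\sqrt{\ln J}$ (Theorem 1). This determines the dataset size from which (1) can be trusted (Corollary 1).
- **Predefined schedules.** We find the exact order of the error as $J\to\infty$. It is attained by the schedule of Dyn-D²P, for every fixed growth rate (Theorem 2).
- **Adaptive schedules.** We find the error with its leading constant (Theorem 3). Adaptivity changes the rate from polynomial to logarithmic. A cap on $\mu_k$ restores a polynomial rate (Proposition 2).

## 2 Preliminary and Related Work

**Differential privacy.** We write $\bar\Phi$ for the standard normal tail, $\phi_t$ for the density of $\mathcal N(0,t)$, and $a_+=\max\{a,0\}$.

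**Definition 1** ([Dwork and Roth, 2014]). A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two adjacent inputs satisfy $P(O)\le e^\epsilon Q(O)+\delta$ for all events $O$.

Throughout, $\epsilon>0$ and $v=\mu_{tot}^2$. The target $\delta$ and $v$ are linked by the GDP conversion [Dong et al., 2022]:
$$\delta=\bar\Phi\Big(\frac{\epsilon-v/2}{\sqrt v}\Big)-e^\epsilon\,\bar\Phi\Big(\frac{\epsilon+v/2}{\sqrt v}\Big).\tag{2}$$
For fixed $\epsilon$, Mills' ratio gives $v\sim\epsilon^2/(2\ln(1/\delta))$ as $\delta\to0$.

**Central limit accounting.** Formula (1) is due to Bu et al. [2020] for constant noise, building on Dong et al. [2022]. Du et al. [2021] extend it to varying noise and state it as an approximation. Gopi et al. [2021] show numerically that it can underreport the privacy loss, and they give an accurate numerical accountant. Zheng et al. [2020] add Edgeworth corrections. The inexactness of (1) is therefore known. Our subject is the size of its worst-case error, which third-moment bounds do not control once $\mu_k^2$ is a large enough multiple of $\ln J$.

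**Adaptive privacy parameters.** Rogers et al. [2016] introduced privacy filters for adaptively chosen parameters. Exact filters exist for Rényi DP [Feldman and Zrnic, 2021] and for GDP without subsampling [Smith and Thakurta, 2022; Koskela et al., 2023]. Rule (1) controls a Rényi divergence of order two, but this only bounds the true $\delta$ by $O(v)$, however large $J$ is.

Tran et al. [2026] and Regehr et al. [2026] show that the natural filter based on trade-off functions is invalid. The closest result to ours is Theorem 4.2 of Tran et al. It shows that (1) is an approximate GDP filter with error $O(\sqrt p)$, when the noise multipliers are bounded below and $Kp^2=\Theta(1)$. Their experiments evaluate one adaptive policy and leave the worst policy aside. We remove both restrictions and find an asymptotically worst policy. Our guarantee is one-sided and concerns a fixed $\epsilon$.

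**Low noise and sparse signals.** Detecting a subsampled record is a sparse mixture problem. The second moment ceases to describe such problems at $K\approx p^{-4/3}$ [Ingster, 1997; Donoho and Jin, 2004], and our hard schedules lie at or near this transition. Tests on the largest observation give privacy lower bounds in Chua et al. [2024], and Ertan and van Dijk [2026] bound the noise needed for one epoch. Our proofs also use Lindeberg's replacement method, the Black–Scholes function, and a Fourier formula from option pricing [Lewis, 2001].

## 3 Schedule Development

**Privacy model.** We adopt the setting in which (1) is derived. At each step, a node includes each record independently with probability $p=1/J$, sums the clipped gradients, and adds $\mathcal N(0,\sigma_k^2I)$. Adjacent datasets differ by replacing one record with a record of zero loss. The observer sees all messages. The communication graphs are arbitrary and independent of the data.

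A schedule is *predefined* if the ratios $\mu_k$ are fixed in advance. It is *adaptive* if they may depend on earlier messages and on data-independent randomness. It is *admissible* if (1) holds along every history. The horizon $K$ is finite but unrestricted, and $\mu_k=0$ is allowed.

Let $\delta_{\rm pre}(J)$ be the least $\delta'$ such that every admissible predefined schedule is $(\epsilon,\delta')$-DP for all losses. Define $\delta_{\rm ad}(J)$ in the same way for adaptive schedules.

**A scalar experiment.** Put $m_k=\mu_k^2$, and call $\chi(m)=p^2(e^m-1)$ the *charge* of a step. Given the past, let $Z_k$ have law $\mathcal N(0,1)$ under $Q$, and law $(1-p)\mathcal N(0,1)+p\mathcal N(\mu_k,1)$ under $P$. The likelihood ratio satisfies
$$X_0=1,\qquad X_{k+1}=X_k(1+U_k),\qquad U_k=p\big(e^{\sqrt{m_k}Z_k-m_k/2}-1\big).\tag{3}$$
All expectations are taken under $Q$. Then $U_k$ has conditional mean $0$ and conditional variance $\chi_k=\chi(m_k)$. For a schedule $S$ in this experiment, set
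$$\delta(S)=\max\big\{\mathbb E(X_K-e^\epsilon)_+,\ \mathbb E(1-e^\epsilon X_K)_+\big\}.\tag{4}$$

The following reduction is a standard dominating-pair argument [Zhu et al., 2022; Smith and Thakurta, 2022].

**Proposition 1** (Reduction). *The quantities $\delta_{\rm pre}(J)$ and $\delta_{\rm ad}(J)$ are the suprema of $\delta(S)$ over admissible predefined and adaptive scalar schedules, respectively.*

*Proof.* See Appendix E. ∎

The instance that realizes the scalar experiment has one nonzero loss. Our lower bounds therefore also hold when a node draws exactly one record per step, as in the pseudocode of Dyn-D²P.

**Where the charge goes.** If we weight the law of $U_k$ by $U_k^2$, we obtain nearly the law of the lognormal variable
$$R_m=\exp\big(\tfrac32m-\ln J+\sqrt m\,Z\big),\qquad Z\sim\mathcal N(0,1),\tag{5}$$
with $m=m_k$ (Lemma 2). This suggests the following picture. Charge on small values of $R_m$ acts as Gaussian variance. Charge on very large values is wasted, since it pays for extremely rare events. Charge on values of order one produces jumps of $X_k$, which the Gaussian limit ignores. The last share is largest near $m=\frac23\ln J$, where it has order $1/\sqrt{\ln J}$.

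**A hard adaptive schedule.** A predefined schedule must give up Gaussian variance to obtain jumps. An adaptive schedule can wait until the remaining variance has almost no chance of carrying $X_k$ to $e^\epsilon$. Algorithm 1 does this using only released values.

> **Algorithm 1** (Hard adaptive schedule).
> Set $X_0=1$, $t_0=v+\sqrt p$ and $\eta=(\ln\ln J)^{-1/4}$. For $k=0,1,\dots$, while $t_k>\sqrt p$:
> 1. If $\epsilon-\ln X_k\ge(1+\eta)\sqrt{t_k\ln\ln J}$, set $m_k=\frac23\ln J$. Otherwise set $m_k=1$.
> 2. If $\chi(m_k)>t_k-\sqrt p$, lower $m_k$ until equality holds.
> 3. Take a private step with $C_k/\sigma_k=\sqrt{m_k}$. Let $Z_k$ be the first coordinate of the noisy gradient, divided by $\sigma_k$.
> 4. Compute $X_{k+1}$ by (3), and set $t_{k+1}=t_k-\chi(m_k)$.

## 4 Theoretical Analysis

We begin with bounds that hold at finite dataset sizes.

**Theorem 1** (Finite datasets). *There are $c,C>0$, depending only on $\epsilon$, such that for all $v\le1$ and $J\ge\max\{3,v^{-5}\}$,*
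$$\frac{c\,v}{\sqrt{\ln J}}\le\delta_{\rm pre}(J)\le\delta_{\rm ad}(J)\le\delta+\frac{C\,v}{\sqrt{\ln J}}.\tag{6}$$

*Proof.* See Appendix A. ∎

**Remark 1** (On the target $\delta$). The two sides of (6) match up to a constant whenever $\delta\le v/\sqrt{\ln J}$. For small $\delta$, the worst true value then has order $1/(\ln(1/\delta)\sqrt{\ln J})$. Asking the formula for a smaller $\delta$ thus improves the real guarantee only logarithmically.

**Corollary 1** (Required dataset size). *Let $J_*$ be the least integer such that $\delta_{\rm pre}(J)\le2\delta$ for all $J\ge J_*$. For fixed $\epsilon$ and $\delta\to0$,*
$$\ln J_*=\Theta\Big(\frac1{\delta^2\ln^2(1/\delta)}\Big).$$
*The same holds with $\delta_{\rm ad}$ in place of $\delta_{\rm pre}$.*

*Proof.* See Appendix D. ∎

We next fix $(\epsilon,\delta)$ and let $J\to\infty$. The two classes of schedules then behave differently.

**Theorem 2** (Predefined schedules). *Suppose that $\epsilon>3v/2$. The equation*
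$$\int_0^\infty\Big[(1+w)^{\epsilon/v-3/2}\,e^{-\ln^2(1+w)/(2v)}-1\Big]\frac{dw}{w^{1+s}}=0\tag{7}$$
*has a unique root $s_*\in(0,1)$. With $\theta=s_*^2/(2s_*+3)$,*
$$\delta_{\rm pre}(J)-\delta=\Theta\big(J^{-\theta}(\ln J)^{-3/2}\big).$$
*For every fixed $\rho_\mu\ge1$, the lower bound is attained by $\mu_k=\mu_0\rho_\mu^{k/K}$, with a suitable $K$ and with equality in (1). For fixed $\epsilon$ and $\delta\to0$, we have $\theta\le\delta^{2-o(1)}$.*

*Proof.* See Appendix B. ∎

The condition $\epsilon>3v/2$ holds for all sufficiently small $\delta$. It also holds for all four privacy targets tested by Zhu et al. [2025].

**Theorem 3** (Adaptive schedules). *For every $\epsilon>0$ and $v>0$,*
$$\delta_{\rm ad}(J)-\delta=\frac{A+o(1)}{\sqrt{\ln J}\,\ln\ln J},\qquad A=\sqrt{\frac3{16\pi}}\int_0^\infty\frac{y^2}{e^y-1}\,\phi_v\Big(y-\epsilon+\frac v2\Big)dy.$$
*Algorithm 1 attains this asymptotic value.*

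*Proof.* See Appendix C. ∎

**Remark 2** (Scope). The privacy rule of Dyn-D²P does extend to adaptive schedules in the limit. However, no analysis can give it an error smaller than those in Theorems 2 and 3. These two rates set in only at enormous $J$, and Theorem 1 is the relevant statement below the threshold of Corollary 1. The utility inequality of Zhu et al. is unaffected. What changes is the privacy level that can be attached to it.

A cap on the per-step budget gives an exponent that does not depend on $\delta$.

**Proposition 2** (Capped schedules). *Fix $\epsilon$, $v$ and $\alpha\in(2/5,2/3)$, and let $\theta_\alpha=(2-3\alpha)^2/(8\alpha)$. Every admissible adaptive schedule with $\mu_k^2\le\alpha\ln J$ is $(\epsilon,\delta+O(J^{-\theta_\alpha}))$-DP. If $\epsilon>3v/2$ and $1/\alpha-3/2>s_*$, then a constant schedule under this cap has error $\Omega(J^{-\theta_\alpha}/\sqrt{\ln J})$.*

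*Proof.* See Appendix E. ∎

## 5 Numerical Example

Take $J=2500$, which corresponds to CIFAR-10 split over 20 nodes. Let $K=1150$ and $\mu_k=2.5$. The left side of (1) is less than $0.31^2$. At $\sqrt v=0.31$ and $\epsilon=1$, formula (2) gives about $8.5\times10^{-5}$. The schedule is therefore accepted as $(1,10^{-4})$-DP.

For the event $O=\{\max_kZ_k>h\}$, we have
$$Q(O)\le K\bar\Phi(h),\qquad P(O)\ge1-\exp\big(-K[(1-p)\bar\Phi(h)+p\bar\Phi(h-2.5)]\big).$$
Standard normal tail values give the following bounds.

| $\epsilon'$ | $h$ | $P(O)$ at least | $Q(O)$ at most | $P(O)-e^{\epsilon'}Q(O)$ at least |
|---|---|---|---|---|
| 1 | 4.6 | $1.058\times10^{-2}$ | $2.43\times10^{-3}$ | $3.9\times10^{-3}$ |
| 3 | 5.5 | $6.42\times10^{-4}$ | $2.19\times10^{-5}$ | $2.0\times10^{-4}$ |

The true $\delta$ is at least 39 times the target, and the run is not even $(3,10^{-4})$-DP.

For this $K$, Proposition 4 of Zhu et al. prescribes still less noise. That proposition therefore needs a restriction on $\mu_k$; its proof uses $\mu_k\le1$. We make no claim about the particular runs reported in their experiments.

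## 6 Conclusion

We determined the worst-case privacy of the Gaussian accounting rule behind dynamic noise schedules. The rule is asymptotically valid for every schedule it accepts, but a factor-two guarantee requires a dataset of size exponential in nearly $\delta^{-2}$. Its error is polynomial with a very small exponent for predefined schedules, and logarithmic for adaptive ones. Schedules with large per-step budgets should therefore be certified by a numerical accountant or a valid filter. We have not determined the predefined rate for $\epsilon\le3v/2$, and our upper bounds cover only Poisson sampling with the adjacency of Section 3.

## References

- Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.
- L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? *ICML*, 2024.
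- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- J. Du, S. Li, X. Chen, S. Chen, M. Hong. Dynamic differential-privacy preserving SGD. arXiv:2111.00173, 2021.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- S. Gopi, Y. T. Lee, L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.
- Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
- A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
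- A. Lewis. A simple option formula for general jump-diffusion and other exponential Lévy processes. Working paper, 2001.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-Differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.
- Q. Zheng, J. Dong, Q. Long, W. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020.
- Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.
- Z. Zhu, Y. Huang, X. Wang, S. Ji, J. Xu. Dyn-D²P: Dynamic differentially private decentralized learning with provable utility guarantee. arXiv:2505.06651, 2025.

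# Appendix

We take $J$ large unless stated otherwise, and write
$$\ell=\ln J,\qquad\lambda=\sqrt{3/(4\pi\ell)},\qquad\eta=(\ln\ell)^{-1/4},\qquad T=v+\sqrt p,\qquad G=e^{\sqrt vZ-v/2}.$$
For a level $\kappa>0$, define
$$V(t,x)=\mathbb E\big(xe^{\sqrt tZ-t/2}-\kappa\big)_+,\qquad\mathcal E_\kappa=\mathbb E(X_K-\kappa)_+-V(v,1).$$
Both terms of (4) equal $\delta$ when $X_K$ is replaced by $G$. Since $\mathbb EX_K=\mathbb EG=1$, it follows that
$$\delta(S)-\delta=\max\{\mathcal E_{e^\epsilon},\ e^\epsilon\mathcal E_{e^{-\epsilon}}\}.\tag{8}$$

Constants never depend on $J$, $K$ or the schedule. In Appendix A, constants and $o(\cdot)$ terms depend only on $\epsilon$, $\kappa$ and an upper bound on $v$. Afterwards they may depend on all fixed parameters.

## A Proof of Theorem 1

### A.1 Supporting lemmas

Call a schedule *regular* if $\chi_k\le\sqrt p$ for all $k$ and $\sum_k\chi_k=v$.

**Lemma 1.** *For every admissible $S$ there is a regular $S'$ with $\delta(S)\le\delta(S')+O(\sqrt p)$. The construction preserves being predefined, and it preserves any cap on $m_k$ that is at least $1$.*

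*Proof.* At most $v/\sqrt p$ steps have $\chi_k>\sqrt p$. Run the same rule, but use $m_k=0$ at those steps. The law $Q$ is unchanged. The law $P$ changes by at most $v\sqrt p$ in total variation, since this bounds the probability that the record is sampled at one of them. Then append steps with $m_k\le1$ to exhaust the budget. By Jensen's inequality, appending steps cannot decrease (4). ∎

Steps with $m_k=0$ play no role below. For $m>0$, let $L=e^{\sqrt mZ-m/2}$ and $U=p(L-1)$. Let $\pi_m$ be the probability measure $u^2\Pr(U\in du)/\chi(m)$.

**Lemma 2.** *For every $m>0$ and every bounded Lipschitz $g$ on $[-1/2,\infty)$,*
$$\Big|\int g\,d\pi_m-\mathbb Eg(R_m)\Big|\le C\sqrt p\,\big(\|g\|_\infty+\operatorname{Lip}g\big).$$

*Proof.* After scaling and subtracting $g(0)$, assume that $g$ is $1$-Lipschitz and $|g(u)|\le\min\{2,|u|\}$. Note that $\mathbb ER_m=pe^{2m}$. For $m\le1$ we have $\mathbb E|L-1|^3\le Cm^{3/2}$, so both terms are $O(p)$.

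For $m>1$, a Gaussian shift gives $\mathbb E[L^2g(pL)]=e^m\mathbb Eg(R_m)$. The difference, multiplied by $e^m-1$, is therefore
$$\mathbb E\big[(L-1)^2(g(pL-p)-g(pL))\big]+\mathbb E\big[(1-2L)g(pL)\big]+\mathbb Eg(R_m).$$
In absolute value, these terms are at most $pe^m$, $3pe^m$ and $\min\{2,pe^{2m}\}\le\sqrt{2p}\,e^m$. ∎

Put $y=\ln(\kappa/x)+t/2$. Direct differentiation gives
$$\Gamma(t,x):=\partial_tV=\tfrac12x^2V_{xx}=\tfrac\kappa2\phi_t(y).$$
Define the Taylor remainder
$$H(t,x,u)=\frac{V(t,x+xu)-V(t,x)-xuV_x(t,x)}{u^2}=\kappa\int_0^1\frac{1-r}{(1+ru)^2}\,\phi_t\big(y-\ln(1+ru)\big)\,dr.\tag{9}$$
Then $H(t,x,0)=\Gamma(t,x)$. For $0<t\le T$, $x>0$ and $u\ge-1/2$, formula (9) gives
$$0\le H\le Ct^{-1/2},\qquad|\partial_uH|\le Ct^{-1},\qquad|\partial_tH|\le Ct^{-3/2}.\tag{10}$$
For $u>0$, substituting $e^a=1+ru$ gives
$$u^2H(t,x,u)=\kappa\int_0^\infty(u+1-e^a)_+\,e^{-a}\phi_t(y-a)\,da\le\kappa u.\tag{11}$$
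The *drift* of a step is $D(t,x,m)=\mathbb EH(t,x,R_m)-\Gamma(t,x)$. By (10), $|D|\le Ct^{-1/2}$.

For a regular schedule, let $t_k=T-\sum_{j<k}\chi_j$, so that $t_K=\sqrt p$. For $t\in(t_{k+1},t_k]$, set $X(t)=X_k$ and $m(t)=m_k$. Also set $X(\sqrt p)=X_K$. The index defining $X(t)$ is a stopping time, because $t_{k+1}$ is known before $Z_k$ is drawn.

We have $\mathbb E(1+U)^2=1+\chi(m)$ and $\mathbb E(1+U)^{-1}=1+\mathbb E[U^2/(1+U)]\le1+2\chi(m)$. Optional stopping therefore gives
$$\mathbb EX(t)=1,\qquad\mathbb EX(t)^2\le e^v,\qquad\mathbb EX(t)^{-1}\le e^{2v}.\tag{12}$$

**Lemma 3.** *For every regular schedule and $t\in[\sqrt p,T]$,*
$$\mathbb E(X(t)-\kappa)_+-V(v,1)=\int_t^T\mathbb ED(r,X(r),m(r))\,dr+O(\sqrt t).$$

*Proof.* Since $U_k$ is centered, the conditional mean of $V(t_{k+1},X_{k+1})-V(t_k,X_k)$ is
$$\chi_k\int H(t_{k+1},X_k,u)\,\pi_{m_k}(du)-\int_{t_{k+1}}^{t_k}\Gamma(r,X_k)\,dr.$$
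On this interval, $t_{k+1}\ge r/2$ and $r-t_{k+1}\le\sqrt p$. By Lemma 2 and (10), the expression equals
$$\int_{t_{k+1}}^{t_k}\big[D(r,X_k,m_k)+O(\sqrt p\,r^{-3/2})\big]dr.$$
Sum up to the stopping time that defines $X(t)$. The errors total $O(p^{1/4})$, which is $O(\sqrt t)$.

The stopped clock lies in $[t,t+\sqrt p]$, and both $\Gamma$ and $|D|$ are at most $Cr^{-1/2}$. Hence it costs $O(\sqrt t)$ to complete the integral, to replace the stopped value of $V$ by $(X(t)-\kappa)_+$, and to replace $V(T,1)$ by $V(v,1)$. ∎

Let $u_0=\ell^{-3}$ and $q_m=\Pr(R_m>u_0)$. For $a>0$, define the decreasing function
$$B(a)=e^{-a}\int_0^\infty(u+1-e^a)_+\frac{du}{u^3}=\frac{e^{-a}}{2(e^a-1)}.$$

**Lemma 4.** *Uniformly in $t\in[\ell^{-2},T]$, $x>0$ and $m>0$:*

(a) $|D|\le Cq_mt^{-1/2}+C/\ell$;

(b) $D\le-q_m\Gamma+C\lambda(\ln\ell)\,t^{-1/2}$;

(c) $D\le(1+\eta)\lambda\kappa\,B((1-\eta)y)\,\mathbf 1\{y\ge(1-\eta)\sqrt{t\ln\ell}\}+o(\lambda/\ln\ell)\,t^{-1/2}$.

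*Proof.* Since $u_0/t\le1/\ell$, (10) gives
$$D=\mathbb E[H(t,x,R_m);R_m>u_0]-q_m\Gamma+O(1/\ell).\tag{13}$$
This proves (a).

Write $q_m=\bar\Phi(\zeta)$, where $\zeta=(\ell-3m/2+\ln u_0)/\sqrt m$. If $\zeta>\ln\ell$, then $q_m\le\ell^{-2}$. The first term of (13) is then $O(1/\ell)$, and (b) and (c) follow.

Suppose that $\zeta\le\ln\ell$. Then $m\ge\frac23\ell-O(\sqrt\ell\ln\ell)$. The largest density of $\ln R_m$ on $[\ln u_0,\infty)$ is $\nu=\phi_1(\zeta_+)/\sqrt m$. The bound on $m$ and Mills' ratio give
$$\nu\le(1+\eta)\lambda,\qquad\nu\le C\lambda q_m\ln\ell.$$
By (11), the first term of (13) is at most $\nu I$, where
$$I=\int_{u_0}^\infty H\,\frac{du}u\le\kappa\int_0^\infty\phi_t(y-a)\min\{B(a),1/u_0\}\,da.$$
The minimum has integral $O(\ln\ell)$. Thus $I\le Ct^{-1/2}\ln\ell$, which proves (b).

For (c), we may assume that $\nu I>q_m\Gamma$. Then $\Gamma\le C\lambda(\ln\ell)^2t^{-1/2}$, which forces $|y|\ge(1-\eta)\sqrt{t\ln\ell}$. The values of $a$ with $|y-a|\ge\eta|y|$ contribute to $I$ at most
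$$Ct^{-1/2}e^{-\sqrt{\ln\ell}/4}\ln\ell=o(1/\ln\ell)\,t^{-1/2}.$$
If $y<0$, these are all the values. If $y>0$, the others satisfy $a\ge(1-\eta)y$ and contribute at most $\kappa B((1-\eta)y)$. ∎

The range $t<\ell^{-2}$ contributes only $O(1/\ell)$ to any integral of $|D|$. We use this repeatedly.

### A.2 Proof of the main result

**Upper bound.** For bounded $J$, the condition $J\ge v^{-5}$ bounds $v$ below, and the claim follows by enlarging $C$. For large $J$, take a regular schedule and $\kappa=e^{\pm\epsilon}$. Lemma 4(c) gives
$$\int_0^T\sup_{x,m}D(t,x,m)_+\,dt\le C\lambda\int_0^\infty B\big(\tfrac12\sqrt{t\ln\ell}\big)dt+o(\lambda)=O(\lambda).$$

Next suppose that $|\ln x|\le\epsilon/2$ and $0\le\ln(1+u)\le\epsilon/8$. If $t\le\epsilon/2$, the argument of $\phi_t$ in (9) has absolute value at least $\epsilon/8$, so $|\partial_uH|\le C$. For larger $t$, the same bound follows from (10). Combining this with (11), we obtain $H-\Gamma\le C\min\{u,1/u\}$ for all $u>0$. Hence, for such $x$,
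$$D\le C\,\mathbb E\min\{R_m,1/R_m\}\le C\lambda.$$
The last step holds because $\ln R_m$ has density $O(\lambda)$ if $m\ge\ell/3$, while $\mathbb ER_m\le p^{1/3}$ otherwise.

By (12) and Chebyshev's inequality, $\Pr(|\ln X(t)|>\epsilon/2)\le Cv$. Lemma 3 with $t=\sqrt p$ now gives
$$\mathcal E_\kappa\le C\lambda T+Cv\lambda+O(p^{1/4}).$$
Since $p^{1/4}\le vp^{1/20}$, this is $O(v\lambda)$. Lemma 1 and (8) complete the upper bound.

**Lower bound.** This part holds for every $J$ in the stated range. Take $m_k=m=2\ell/3$ and $K=\lfloor v/\chi(m)\rfloor$. Then $Kp^2e^m\in[v/2,2v]$ and $\ln R_m\sim\mathcal N(0,m)$. Put $u_1=4e^\epsilon$ and
$$a=K\,\mathbb E[pL;\,pL>u_1]=Kp^2e^m\,\mathbb E[R_m^{-1};\,R_m>u_1].$$
Then $a\le1/2$, and restricting to $R_m\in(u_1,2u_1)$ shows that $a\ge cv/\sqrt\ell$.

Let $O$ be the event that $pe^{\sqrt mZ_k-m/2}>u_1$ for some $k$. We have $Q(O)\le a/u_1$. Under $P$, each step triggers $O$ independently with probability at least $a/K$. Therefore
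$$P(O)-e^\epsilon Q(O)\ge1-e^{-a}-a/4\ge a/4.\qquad∎$$

## B Proof of Theorem 2

### B.1 Expansion around the Gaussian value

We first show that a schedule that is nearly as revealing as the Gaussian one puts almost no charge on jumps.

**Lemma 5.** *Consider regular, possibly adaptive, schedules along a sequence $J\to\infty$. Suppose that $\liminf\mathcal E_\kappa\ge0$ for some fixed $\kappa$. Then $\mathbb E\sum_k\chi_kq_{m_k}\to0$. Moreover, $X(t)$ converges in distribution to $G$ for any deterministic $t=t(J)\to0$ with $t\ge\sqrt p$.*

*Proof.* Lemmas 3 and 4(b) give $\mathbb E\int_{\ell^{-2}}^Tq_{m(t)}\Gamma(t,X(t))\,dt\to0$. For fixed $N$, the function $\Gamma$ is bounded away from zero on $1/N\le t\le T$, $1/N\le x\le N$. By (12), $X(t)$ lies outside $[1/N,N]$ with probability $O(1/N)$. Letting $N\to\infty$ gives
$$\mathbb E\sum_k\chi_kq_{m_k}=\mathbb E\int_{\sqrt p}^Tq_{m(t)}\,dt\to0.$$

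Since $q_m\le1$, we also have $\mathbb E\int q_{m(t)}t^{-1/2}dt\to0$. Apply Lemmas 3 and 4(a) at an arbitrary level $\kappa'$. They give $\mathbb E(X(t)-\kappa')_+\to\mathbb E(G-\kappa')_+$. These are convex functions of $\kappa'$ with a differentiable limit. Hence their right derivatives $-\Pr(X(t)>\kappa')$ converge. ∎

Define
$$g(u)=H(v,1,u)-H(v,1,0),\qquad F(m)=\mathbb Eg(R_m),\qquad b(m)=\mathbb E\min\{1,R_m\}.$$
By (10), $|F(m)|\le Cb(m)$.

**Lemma 6.** *For a regular predefined schedule, put $b=\sum_k\chi_kb(m_k)$. Then*
$$\mathcal E_\kappa=\sum_k\chi_kF(m_k)+O\big(b^{3/2}+p^{1/4}\big).$$

*Proof.* We may assume that $b$ is below a small constant, since otherwise the claim is trivial. Let $z=\frac12+i\xi$ and $\beta=z(1-z)=|z|^2$. Fourier inversion of $e^{-|a|/2}$ gives
$$(x-\kappa)_+=x-\frac1{2\pi}\int_{\mathbb R}\frac{\kappa^{1-z}x^z}{\beta}\,d\xi.\tag{14}$$
Since $\mathbb EG^z=e^{-\beta v/2}$, we obtain
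$$\mathcal E_\kappa=-\frac1{2\pi}\int_{\mathbb R}\frac{\kappa^{1-z}}\beta\big(\mathbb EX_K^z-e^{-\beta v/2}\big)\,d\xi.$$

Let
$$h_z(u)=\frac{(1+u)^z-1-zu}{u^2}=-\beta\int_0^1(1-r)(1+ru)^{z-2}dr.$$
There is an absolute constant $a_0\ge1$ such that, for $u\ge-1/2$,
$$|h_z(u)+\beta/2|\le a_0\beta\min\{1,|zu|\}.\tag{15}$$
By independence,
$$\mathbb EX_K^z=\prod_k\big(1-\beta\chi_k/2+e_k\big),\qquad e_k=\chi_k\int(h_z+\beta/2)\,d\pi_{m_k}.$$
Each factor has modulus at most $\mathbb E\sqrt{1+U_k}\le1$. With $b'=b+\sqrt p$, Lemma 2 and (15) give $\sum_k|e_k|\le C|z|^3b'$. Set $\Xi=\min\{b^{-3/2},p^{-1/4}\}$. We treat three ranges of frequencies.

*Low frequencies.* For $|z|\le b'^{-1/4}$, each factor is $1+O(\beta\chi_k)$, and $\sum_k\beta^2\chi_k^2\le v\beta^2\sqrt p=O(1)$. Expanding logarithms gives
$$\mathbb EX_K^z=e^{-\beta v/2}\Big(1+\sum_ke_k+O\big(|z|^6(b'^2+\sqrt p)\big)\Big).$$

*Middle frequencies.* We claim that $|\mathbb EX_K^z|\le e^{-\beta v/8}$ for $|z|\le\Xi$. Call a step *smooth* if $\mathbb E\min\{1,\Xi R_{m_k}\}\le1/(8a_0)$. For such a step, Lemma 2 and (15) give $|e_k|\le\beta\chi_k/4$. Since $\beta\chi_k\le1$, its factor has modulus at most $e^{-\beta\chi_k/4}$.

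Any other step satisfies $\Pr(\Xi R_m>1/(16a_0))\ge1/(16a_0)$, and hence
$$\ell-3m/2\le\ln\Xi+C+C\sqrt m.$$
As $\ln\Xi\le\ell/4$, this implies $m\ge\ell/3$. Consequently
$$b(m)\ge\Pr(R_m\ge1)\ge\bar\Phi\big(\ln\Xi/\sqrt m+C\big)\ge c\exp\Big(-\frac{2\ln^2\Xi}{3m}\Big)\ge c\,\Xi^{-1/2}.$$
The steps that are not smooth thus have total charge at most $Cb\,\Xi^{1/2}\le Cb^{1/4}\le v/2$. This proves the claim, so the range $b'^{-1/4}<|z|\le\Xi$ contributes $O(b'^2)$.

*High frequencies.* For $|z|>\Xi$, the bound $|\mathbb EX_K^z|\le1$ gives a contribution of $O(1/\Xi)$.

The function $e^{-\beta v/2}(1+\sum_ke_k)$ contributes $O(b'^2)$ outside the low range. Altogether,
$$\mathcal E_\kappa=-\frac1{2\pi}\int_{\mathbb R}\frac{\kappa^{1-z}}\beta e^{-\beta v/2}\sum_ke_k\,d\xi+O\big(b^{3/2}+p^{1/4}\big).$$
Applying (14) to $V(v,x)=\mathbb E(xG-\kappa)_+$ identifies the main term as $\sum_k\chi_k\int g\,d\pi_{m_k}$. Lemma 2 completes the proof. ∎

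### B.2 The gain of one step

Put $s=s(m)=\ell/m-3/2$ and $\vartheta(s)=s^2/(2s+3)$. The function $\vartheta$ has positive derivative on $(0,1]$, and $\vartheta(1)=1/5$. If $s(m)\ge s_0$ with $s_0\in(0,1]$, then
$$b(m)\le\mathbb ER_m^{s_0}=e^{-s_0\ell+s_0(3+s_0)m/2}\le J^{-\vartheta(s_0)}.\tag{16}$$

Let $W(w)=V_{xx}(v,1+w)$ and $\Omega(w)=W(w)-W(0)$. Then
$$g(u)=\int_0^1(1-r)\Omega(ru)\,dr,\qquad\frac{W(w)}{W(0)}=(1+w)^{(\ln\kappa)/v-3/2}e^{-\ln^2(1+w)/(2v)}.$$
Define $\hat g$ like $g$, with $|\Omega|$ in place of $\Omega$. For $\kappa=e^{\pm\epsilon}$, we have $\Omega'(0)\ne0$ and $\Omega(\infty)=-W(0)$. Hence $\hat g(u)\asymp\min\{1,u\}$ on $u>0$.

For $\kappa=e^{-\epsilon}$, the function $\Omega$ is negative on $(0,\infty)$. In that case $g=-\hat g$, so $F(m)\le-cb(m)$ for all $m$. The next lemma treats the other level.

**Lemma 7.** *Let $\kappa=e^\epsilon$ with $\epsilon>3v/2$, and let $M(s)=\int_0^\infty g(u)u^{-1-s}du$ for $s\in(0,1)$.*

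(a) *The function $M$ has exactly one zero. It is the unique root $s_*$ of (7), and $M'(s_*)>0$.*

(b) *Let $\omega_m=(2\pi m)^{-1/2}J^{-\vartheta(s(m))}$. Uniformly for $s(m)$ in a compact subset of $(0,1)$,*
$$F(m)=\omega_m\big(M(s(m))+O(1/\ell)\big),\qquad b(m)=O(\omega_m).$$

(c) *If $s(m)\le s_*/2$, then $F(m)\le-cb(m)$.*

*Proof.* (a) By Fubini's theorem,
$$(s+1)(s+2)M(s)=\int_0^\infty\Omega(w)w^{-1-s}dw.$$
The function $\Omega$ is positive below $w_0=e^{2\epsilon-3v}-1$ and negative above it. Therefore $w_0^s$ times the integral has strictly positive derivative in $s$. It tends to $-\infty$ as $s\downarrow0$ and to $+\infty$ as $s\uparrow1$.

(b) The density of $\ln R_m$ at $a$ is $\omega_me^{-sa-a^2/(2m)}$. Use $|g(e^a)|\le C\min\{1,e^a\}$ and $1-e^{-a^2/(2m)}\le a^2/(2m)$.

(c) Choose $\gamma\in(0,1)$ so small that $\tilde g=g+\gamma\hat g$ satisfies $\int_0^\infty\tilde g(u)u^{-1-s_*/2}du<0$. The function $u^2\tilde g(u)$ vanishes at $0$ together with its derivative. Its second derivative $\Omega+\gamma|\Omega|$ is first positive and then negative, with a negative limit. Hence $\tilde g$ changes sign once, from positive to negative, at some point $e^{a_*}$.

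For fixed $m$, it follows that
$$\int_{\mathbb R}\tilde g(e^a)\,e^{-s'(a-a_*)-a^2/(2m)}\,da$$
is nondecreasing in $s'\in\mathbb R$. At $s'=s_*/2$ it is negative for all large $m$, by dominated convergence. Our assumption gives $m\ge\ell/2$, so it is also negative at $s'=s(m)$. Thus $F(m)\le-\gamma\,\mathbb E\hat g(R_m)\le-cb(m)$. ∎

### B.3 Proof of the main result

Write $\Delta=J^{-\theta}\ell^{-3/2}$ and $s_1=(1+s_*)/2$. Both $p^{1/4}$ and $J^{-\vartheta(s_1)}$ are $o(\Delta)$.

**Upper bound.** By Lemma 1 and (8), it suffices to consider a sequence of regular predefined schedules with $\mathcal E_\kappa\ge0$, where $\kappa=e^{\pm\epsilon}$. Since $b(m)\le q_m+u_0$, Lemma 5 gives $b\to0$. For $\kappa=e^{-\epsilon}$, Lemma 6 yields
$$\mathcal E_\kappa\le-cb+O(b^{3/2}+p^{1/4})\le O(p^{1/4}).$$

For $\kappa=e^\epsilon$, write $b=b_1+b_2$, where $b_1$ collects the steps with $s(m_k)\le s_*/2$. By (16), $b_2$ is polynomially small in $J$. Hence $b^{3/2}=o(b_1)+o(b_2/\ell)$. Lemma 7(c) absorbs the first part, so
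$$\mathcal E_\kappa\le\sum_{k:\,s(m_k)>s_*/2}\chi_k\big[F(m_k)+b(m_k)/\ell\big]+o(\Delta).$$

If $s(m_k)>s_1$, the bracket is $o(\Delta)$ by (16). Otherwise, write $s(m_k)=s_*+h/\ell$. By Lemma 7(b), the bracket is at most $\omega_{m_k}(M(s(m_k))+C/\ell)$. By Lemma 7(a), this is nonpositive when $h$ is below a negative constant. For the remaining $h$, it is at most $C\Delta(1+|h|)e^{-c|h|}=O(\Delta)$. Summing the charges gives $\mathcal E_\kappa=O(\Delta)$.

**Lower bound.** Let $\kappa=e^\epsilon$. For a large constant $a_1$, take
$$m_k=\bar m\,\rho_\mu^{-2(K-k)/K},\qquad\bar m=\frac{2\ell}{2s_*+3}-a_1.$$
The total charge is $K\int_0^1\chi(\bar m\rho_\mu^{-2r})\,dr+O(\chi(\bar m))$. Choose $K$ to make it $v+o(1)$. Its logarithmic derivative in $\bar m$ is at least $\rho_\mu^{-2}$, so changing $\bar m$ by $o(1)$ makes it exactly $v$. The resulting schedule is regular, and $K\ge vJ^{4/3}$.

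A constant fraction of the charge lies on steps with $m_k\ge\bar m-1$. This is immediate for $\rho_\mu=1$. For $\rho_\mu>1$, each unit interval in the range of the $m_k$ contains $\Theta(K/\ell)$ of them, and the charges decrease geometrically from one interval to the next.

Every step has $s(m_k)\ge s_*+ca_1/\ell$. For large $a_1$, Lemma 7 therefore gives $F(m_k)\ge\omega_{m_k}/\ell$ whenever $s(m_k)\le s_1$. This is at least $c\Delta$ when $m_k\ge\bar m-1$. By (16), the steps with $s(m_k)>s_1$ contribute $o(\Delta)$, and $b\le vJ^{-\theta}$. Lemma 6 now gives $\mathcal E_\kappa\ge c\Delta$.

**Size of the exponent.** Fix $\epsilon$ and let $v\to0$. Put $w_1=e^{\epsilon/2}-1$, which is eventually less than $w_0$. Dropping the positive part of (7) over $(0,w_1)$ gives
$$\int_{w_1}^\infty W(w)w^{-1-s_*}dw\le W(0)\,w_1^{-s_*}/s_*.$$
Here $W$ is the density of $e^{\epsilon-v/2+\sqrt vZ}-1$, which concentrates at $e^\epsilon-1$. The left side is thus bounded below by a positive constant depending only on $\epsilon$. So $s_*=O(W(0))$. Since $W(0)=\phi_v(\epsilon-v/2)=\delta^{1+o(1)}$, we conclude that $\theta\le\delta^{2-o(1)}$. ∎

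## C Proof of Theorem 3

Let $Y=\ln(\kappa/G)$, and define
$$A_\kappa=\kappa\int_0^\infty\mathbb E\big[B(Y);Y>\sqrt\tau\big]d\tau=\frac12\int_0^\infty\frac{y^2}{e^y-1}\,\phi_v\Big(y-\ln\kappa+\frac v2\Big)dy.$$
The second expression uses $e^{-a}\phi_v(a-v/2)=\phi_v(a+v/2)$. Also,
$$e^\epsilon\phi_v(y+\epsilon+v/2)=e^{-2\epsilon y/v}\phi_v(y-\epsilon+v/2),$$
so $e^\epsilon A_{e^{-\epsilon}}\le A_{e^\epsilon}$. Finally, $\lambda A_{e^\epsilon}=A/\sqrt\ell$.

**Upper bound.** By Lemma 1 and (8), it suffices to prove $\limsup(\ln\ell/\lambda)\mathcal E_\kappa\le A_\kappa$ for regular schedules with $\mathcal E_\kappa\ge0$.

Substitute $t=\tau/\ln\ell$ in Lemma 3, and let $Y_\tau=\ln(\kappa/X(t))+t/2$. Lemma 4(c) gives
$$\frac{\ln\ell}\lambda\,\mathcal E_\kappa\le(1+\eta)\kappa\int_{\ell^{-2}\ln\ell}^{T\ln\ell}\mathbb E\big[B((1-\eta)Y_\tau);\,Y_\tau\ge(1-\eta)\sqrt\tau\big]d\tau+o(1).$$
The integrand is at most $B(\sqrt\tau/2)$, which is integrable on $(0,\infty)$. For each fixed $\tau$, Lemma 5 shows that $Y_\tau$ converges in distribution to $Y$, which has no atoms. Dominated convergence gives the limit $A_\kappa$.

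**Lower bound.** Let $\kappa=e^\epsilon$. Algorithm 1 is regular and takes at most $v/\chi(1)+1$ steps. Its last step lies in the negligible range $t<\ell^{-2}$.

Outside that range, the steps with $m_k=1$ have $D=O(1/\ell)$ by Lemma 4(a). At the other steps, $y\ge(1+\eta)\sqrt{t\ln\ell}$, so
$$\Gamma\le Ct^{-1/2}\ell^{-1/2-\eta}=o(\lambda/\ln\ell)\,t^{-1/2}.$$
At these steps, $\ln R_m$ has density $\lambda e^{-3a^2/(4\ell)}$ at $a$. Lemma 3 therefore gives
$$\mathcal E_\kappa\ge\lambda\int_{\ell^{-2}}^T\int_0^\infty\mathbb E\big[H(t,X(t),u);\,m(t)=\tfrac23\ell\big]\,e^{-3\ln^2u/(4\ell)}\,\frac{du}u\,dt-o\Big(\frac\lambda{\ln\ell}\Big).$$
In particular $\liminf\mathcal E_\kappa\ge0$, so Lemma 5 applies.

Fix $\tau,u>0$ and put $t=\tau/\ln\ell$. The clock value used by Algorithm 1 at this step is within $\sqrt p$ of $t$, so its threshold tends to $\sqrt\tau$. Moreover, $H(t,x,u)\to u^{-2}(x+xu-\kappa)_+$ locally uniformly in $x\in(0,\kappa)$. Convergence in distribution and Fatou's lemma now give
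$$\liminf\frac{\ln\ell}\lambda\,\mathcal E_\kappa\ge\int_0^\infty\mathbb E\Big[\int_0^\infty(G+Gu-\kappa)_+\frac{du}{u^3};\ Y>\sqrt\tau\Big]d\tau.$$
The inner integral equals $\kappa B(Y)$, so the right side is $A_\kappa$. ∎

## D Proof of Corollary 1

Let $c,C$ be the constants of Theorem 1. If $\ln J\ge(Cv/\delta)^2$, then $\delta_{\rm ad}(J)\le2\delta$. If $J=\lfloor\exp((cv/(3\delta))^2)\rfloor$, then $\delta_{\rm pre}(J)\ge3\delta$. For small $\delta$, all these values of $J$ satisfy the hypothesis of Theorem 1. Hence $\ln J_*=\Theta(v^2/\delta^2)$ for both classes. The claim follows from $v\sim\epsilon^2/(2\ln(1/\delta))$. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** Fix adjacent datasets. At step $k$, the history determines the clipped gradient of the differing record. Write it as $rC_k\mathbf e$, where $r\in[0,1]$ and $\mathbf e$ is a unit vector. Given $Z_k$ and a fresh standard normal $Z'$, form
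$$\sigma_k\big(rZ_k+\sqrt{1-r^2}\,Z'\big)\mathbf e.$$
Add independent noise of variance $\sigma_k^2$ in each orthogonal direction, and add the sampled clipped gradients of the other records. The result has the correct conditional law under both datasets. Everything else in the protocol can be simulated from data common to both.

The transcript is thus a post-processing of a scalar experiment with auxiliary randomness. That experiment is admissible, and it is predefined if the original schedule is. Its exact privacy parameter at $\epsilon$ is (4).

Conversely, give a node zero losses except for one record. Let that record's loss be linear in the first coordinate, with slope at least every clipping bound used. The node's incoming and outgoing messages determine its noisy gradients. Their first coordinates, divided by $\sigma_k$, form exactly the scalar experiment. This also holds when one record is drawn uniformly at each step. ∎

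**Proposition 2.** Let $s_0=1/\alpha-3/2\in(0,1)$, so that $\vartheta(s_0)=\theta_\alpha<1/5$. For $u>0$, (10) gives
$$|H(t,x,u)-\Gamma(t,x)|\le C\min\{t^{-1/2},u/t\}\le Cu^{s_0}t^{-(1+s_0)/2}.$$
Under the cap, (16) gives $\mathbb ER_m^{s_0}\le J^{-\theta_\alpha}$. The power of $t$ is integrable, so Lemmas 1 and 3 and (8) prove the upper bound.

For the lower bound, take $K=\lceil v/\chi(\alpha\ell)\rceil$ equal steps of charge $v/K$. Then $m\le\alpha\ell$ and $m=\alpha\ell-o(1)$. Since $s_0>s_*$, we have $M(s_0)>0$. Lemmas 6 and 7(b) give
$$\mathcal E_{e^\epsilon}=(1+o(1))\,v\,\omega_mM(s_0)\ge c\,J^{-\theta_\alpha}/\sqrt\ell.\qquad∎$$
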